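# Estimation Entropy of Lipschitz Systems with Uncertain Inputs: Sharp Upper Bounds, a Variational Principle, and Relation with Bit Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sibai and Mitra bounded the $\varepsilon$-estimation entropy of a globally Lipschitz system whose input changes by at most $\mu\tau+\eta$ in time $\tau$. For $\eta>0$, their bound grows like $\varepsilon^{-2}$. We replace it by an explicit bound of order $\varepsilon^{-1}$, whose leading coefficient is attained by some systems. We then determine the leading coefficient for individual systems. On every finite horizon, $\varepsilon$ times the logarithm of the minimal number of approximating functions converges to the value of an optimal control problem. Under a regularity assumption, $\varepsilon$ times the entropy converges to the long-run value of that problem if the system is contracting, has additive inputs, or is controllable in bounded time. An example shows that this can fail for other systems. If the total variation of the input is bounded instead, the entropy is $O(\varepsilon^{-1/2})$ uniformly in $\eta$. For $\mu,\eta>0$ and under a nondegeneracy assumption, this order is exact, while the minimal fixed bit rate for state estimation has order $\varepsilon^{-1}$.

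## I. Introduction

An estimator that receives measurements over a digital channel needs more bits as its error tolerance $\varepsilon$ decreases. For an autonomous Lipschitz system, the necessary rate stays bounded as $\varepsilon\to0$ [2]. An unknown input keeps creating uncertainty, and the rate can then diverge. We ask: *how fast does it diverge, and which features of the system determine the constant?*

Sibai and Mitra [1] introduced the $\varepsilon$-estimation entropy for this setting. They considered inputs whose pointwise variation, or total variation, over time $\tau$ is at most $\mu\tau+\eta$. We denote the two entropies by $h^p(\varepsilon)$ and $h^s(\varepsilon)$. Their main result [1, Proposition 3] is a common upper bound on both. It grows at least like $\varepsilon^{-2}$ if $\eta>0$, and at least like $\varepsilon^{-2/3}$ if $\mu>0$.

Consider a system with $n$ states, $m$ inputs, and global Lipschitz constants $L_x$ and $L_u$. Our contributions are as follows.

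1. For every $\varepsilon>0$, we prove (Theorems 1 and 2)
$$h^p(\varepsilon)\le \frac{nL_u\eta}{2\varepsilon}+2\sqrt{\frac{nmL_u\mu}{\varepsilon}}+\frac32nL_x,\qquad h^s(\varepsilon)\le 7\sqrt{\frac{nmL_u\mu}{\varepsilon}}+2nL_x .$$
The coefficient $nL_u\eta/2$ is attained by systems with $m=n$.

2. Our main result, Theorem 3, is a variational principle for the pointwise class with $\eta>0$. It identifies the leading coefficient with the value of an optimal control problem. On finite horizons, it needs no further assumption. For $h^p$, under a regularity assumption, it gives upper and lower coefficients. It gives the exact limit of $\varepsilon h^p(\varepsilon)$ if the system is also contracting, has additive inputs, or is controllable in bounded time. The reward in the control problem is explicit for systems that are affine in a single input.

3. For $\mu,\eta>0$ and a nondegenerate input, $h^s$ has order $\varepsilon^{-1/2}$, but the minimal fixed bit rate has order $\varepsilon^{-1}$ (Corollary 2). Thus the entropy lower bound on bit rates [1, Proposition 1] can be too small by an unbounded factor.

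We also bound the entropy of switched systems independently of their number of modes (Section VII).

### A. Related Work

The closest work is [1]. Besides the general bound, it constructs separated sets for the scalar integrator. These give a lower bound of order $\varepsilon^{-1/2}$ and, in an earlier arXiv version, one of order $\varepsilon^{-1}$ for the pointwise class. An appendix of [1] treats the special case $\dot x=f(x)+u$, where suitable parameters give the order $\eta/\varepsilon+\sqrt{\mu/\varepsilon}$. Our upper bound on bit rates is a direct extension of that appendix.

Other entropy notions cover autonomous systems [2], [4], known time-varying dynamics [5], and incrementally stable systems with disturbances [6]. Growth rates as $\varepsilon\to0$ have also been classified for timed automata [7]. We know of no earlier formula for the leading coefficient of $h^p$ for nonlinear systems.

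Kolmogorov and Tikhomirov [3] found the exact leading term of the metric entropy of scalar Lipschitz functions, which settles the integrator with inputs in an interval. Lemmas 2 and 5 adapt their zigzag construction. On a fixed interval, the order $\varepsilon^{-1/2}$ for functions with an integrable second derivative is classical [8], and our encoding of inputs in Theorem 2 is of a standard kind [9].

Maximizing an integral of local entropies is modeled on the variational principle for tilings [10]. Passing from coverings to probability measures goes back to [11], [12]. Relaxed inputs are standard in optimal control [13].

## II. Preliminaries

We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, $B(v,r)$ for a closed ball, and $\oplus$ for the Minkowski sum. Balls of functions are closed balls in the uniform norm, with arbitrary centers. The symbol $\log$ denotes the base-two logarithm, and $H(p)=-p\log p-(1-p)\log(1-p)$. Step functions are right-continuous and have finitely many pieces on bounded intervals.

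**Definition 1** (Input classes [1]). Fix $\mu,\eta\ge0$ and a nonempty compact set $U\subset\mathbb R^m$. The class $\mathcal U^p$ consists of the piecewise continuous, right-continuous signals $u$ with $u(0)\in U$ and
$$\|u(t+\tau)-u(t)\|\le\mu\tau+\eta\qquad(t,\tau\ge0).$$
The subclass $\mathcal U^s$ consists of those whose total variation on each $[t,t+\tau]$ is at most $\mu\tau+\eta$.

Throughout, $W:=B(0,\eta/2)\subset\mathbb R^m$.

**Lemma 1.** *Every $u\in\mathcal U^p$ equals $v+w$, where $v$ is $\mu$-Lipschitz, $v(0)\in U\oplus W$, and $w$ takes values in $W$.*

*Proof.* Following McShane's extension formula, set $v_i(t)=\eta/2+\inf_{s\ge0}(u_i(s)+\mu|t-s|)$. The infimum is $\mu$-Lipschitz in $t$ and lies in $[u_i(t)-\eta,u_i(t)]$. ∎

## III. Entropy for Systems with Uncertain Inputs

We study the system
$$\dot x=f(x,u),\qquad x(0)\in K,\tag{1}$$
where $K\subset\mathbb R^n$ is nonempty and compact. We assume throughout that, for some $L_x\ge0$ and $L_u>0$,
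$$\|f(x,u)-f(x',u')\|\le L_x\|x-x'\|+L_u\|u-u'\|.$$
We call the input *additive* if $f(x,u)=f_0(x)+Gu$ for a constant matrix $G$.

**Definition 2** ([1]). Let $s^p(T,\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover the trajectories of (1) on $[0,T]$ with inputs in $\mathcal U^p$. The *$\varepsilon$-estimation entropy* is
$$h^p(\varepsilon)=\limsup_{T\to\infty}\frac1T\log s^p(T,\varepsilon).$$
Using $\mathcal U^s$ instead defines $h^s(\varepsilon)\le h^p(\varepsilon)$.

Covering numbers are nondecreasing in $T$, so the upper limit can be taken along the multiples of any fixed time.

The bound of [1, Proposition 3] is
$$\frac1{T_p}\Big(n\log\Big\lceil\frac{\varepsilon}{\delta_x}\Big\rceil+m\log\Big\lceil\frac{\mu T_p+\eta}{\delta_u}+1\Big\rceil\Big),\tag{2}$$
for positive parameters that satisfy
$$\delta_x^2e^{2M_xT_p}+M_u^2e^{2\max\{M_x,0\}T_p}\int_0^{T_p}(\mu t+\eta+\delta_u)^2dt\le\varepsilon^2 .$$
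Here $M_x$ and $M_u$ are bounds derived from the Jacobians of $f$. The constraint forces $M_u^2\eta^2T_p\le\varepsilon^2$ and $M_u^2\mu^2T_p^3\le3\varepsilon^2$. If $\mu+\eta>0$, then (2) is at least $m/T_p$, which gives the orders quoted in the introduction.

## IV. Entropy Upper Bounds

In this section, we construct approximating functions that spend one bit per coordinate at each step, and we apply them to both input classes.

### A. Approximating set construction

**Lemma 2.** *Let $F(t,x)$ be piecewise continuous in $t$ and $L$-Lipschitz in $x$, and let $b\ge0$ be a step function. Suppose that $q$ balls of radius $\varepsilon$ cover $K$. Then the absolutely continuous curves on $[0,T]$ with*
$$x(0)\in K,\qquad\|\dot x-F(t,x)\|\le b(t)\ \text{ a.e.}$$
*are covered by $q2^{nM}$ balls of radius $\varepsilon$ with continuous centers, where*
$$M\le1+2LT+\frac1\varepsilon\int_0^Tb(t)\,dt.$$
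*If $b$ is constant, then $M\le1+T/\Delta$, where*
$$\Delta=\int_0^\varepsilon\frac{dr}{L(\varepsilon+r)+b},\qquad\frac1\Delta\le\frac b\varepsilon+\frac32L.\tag{3}$$

*Proof.* Let $t_0=0$. Given $t_k$, solve $\dot\psi=L(\varepsilon+\psi)+b$ with $\psi(t_k)=0$. Let $t_{k+1}$ be the first time at which $\psi=\varepsilon$, or $T$ if that comes first. These times do not depend on the curve $x$. Let $M$ be the number of steps.

Suppose that we have chosen $z(t_k)$ within $\varepsilon$ of $x(t_k)$. Let $\zeta$ solve $\dot\zeta=F(t,\zeta)$ with $\zeta(t_k)=z(t_k)$, and put $y=x-\zeta$. Since $\|\dot y\|\le L\|y\|+b$, Gronwall's inequality gives $\|y\|\le\varepsilon+\psi$. Hence $\|\dot y\|\le\dot\psi$.

For each coordinate $i$, the function $y_i-\psi$ is therefore nonincreasing, and $y_i+\psi$ is nondecreasing. Both start in $[-\varepsilon,\varepsilon]$. If both left this interval during the step, they would differ by more than $2\varepsilon$ at $t_{k+1}$, contradicting $\psi\le\varepsilon$. So for some $\chi\in\{-1,1\}^n$, the function $z=\zeta+\psi\chi$ stays within $\varepsilon$ of $x$ throughout the step. There are $q$ choices of $z(0)$ and $2^n$ choices per step.

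Each completed step satisfies $\varepsilon\le2L\varepsilon(t_{k+1}-t_k)+\int_{t_k}^{t_{k+1}}b$. Summing gives the first bound on $M$. For constant $b$, each completed step has length $\Delta$, and the inequality in (3) is Jensen's inequality. ∎

### B. Inputs with bounded pointwise variation

**Theorem 1.** *For every $\varepsilon>0$,*
$$h^p(\varepsilon)\le\frac{nL_u\eta}{2\varepsilon}+2\sqrt{\frac{nmL_u\mu}\varepsilon}+\frac32nL_x .$$

*Proof.* Fix $\delta>0$ and write $u=v+w$ as in Lemma 1. Apply Lemma 2 in $\mathbb R^m$ with $F=0$ and $b=\mu$. It gives $O(2^{m\mu T/\delta})$ continuous functions $\hat v$, one of which is within $\delta$ of $v$. For that function,
$$\|\dot x-f(x,\hat v)\|\le L_u(\eta/2+\delta).$$
A second application of Lemma 2 gives
$$h^p(\varepsilon)\le\frac{m\mu}\delta+\frac{nL_u(\eta/2+\delta)}\varepsilon+\frac32nL_x .$$
Take the infimum over $\delta$. ∎

**Remark 1.** If we keep the exact value of $\Delta$ and let $\mu,\eta\to0$ and then $\delta\to0$, we recover the bound $nL_x/\ln2$ for autonomous systems [2]. We do not claim that Theorem 1 is smaller than (2) for large $\varepsilon$, since $M_x$ may be smaller than $L_x$.

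### C. Inputs with bounded total variation

**Theorem 2.** *For every $\varepsilon>0$ and $\eta\ge0$,*
$$h^s(\varepsilon)\le7\sqrt{\frac{nmL_u\mu}\varepsilon}+2nL_x .$$

*Proof.* By monotonicity in $\mu$, it suffices to treat $\mu>0$. Fix $\tau>0$, and let $\delta=\mu\tau$ and $T=M\tau$. For $0\le j<M$, let $\Lambda_j$ be the variation of $u$ on $[j\tau,(j+1)\tau]$, and put $k_j=\lfloor\Lambda_j/\delta\rfloor+1$. Then
$$\sum_jk_j\le Q:=2M+\eta/\delta.$$
The sequence $(k_j)$ is determined by its set of partial sums, so there are at most $2^Q$ such sequences.

Let $q_j$ be a nearest point of $\delta\mathbb Z^m$ to $u(j\tau)$. Then $\|q_{j+1}-q_j\|<(k_j+1)\delta$, so this distance is at most $k_j\delta$. Given $(k_j)$ and $q_0$, the number of sequences $(q_j)$ is at most
$$\prod_j(2k_j+1)^m\le(1+2Q/M)^{mM}=O(5^{mM}).$$
The number of choices of $q_0$ does not depend on $T$.

On the $j$th interval, $\|\dot x-f(x,q_j)\|\le b(t):=L_u(k_j+\frac12)\delta$. Moreover, $\int_0^Tb\le\frac52L_u\mu\tau T+L_u\eta\tau$. Applying Lemma 2 to each pair of sequences gives
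$$h^s(\varepsilon)\le\frac{2+m\log5}\tau+\frac{5nL_u\mu\tau}{2\varepsilon}+2nL_x .$$
Use $2+m\log5\le4.4m$, minimize over $\tau$, and note that $2\sqrt{11}<7$. ∎

A matching lower bound requires that the input keep acting on the state.

**Assumption 1** (Nondegenerate input). One of the following holds.

(i) The input is additive and $\beta:=\|G\|>0$.

(ii) The Jacobian $J_u=\partial f/\partial u$ exists and is continuous. For some $x_0\in K$, $u_0\in U$, and $r>0$, all trajectories from $x_0$ with input values in $B(u_0,r)$ stay in a compact set $X$, and $\beta:=\min_{x\in X}\|J_u(x,u_0)\|>0$.

**Proposition 1.** *Under Assumption 1, $\liminf_{\varepsilon\to0}\sqrt\varepsilon\,h^s(\varepsilon)\ge\frac12\sqrt{\beta\mu}$.*

*Proof.* Assume $\mu>0$. In case (i), choose any $x_0\in K$ and $u_0\in U$. Fix $\gamma>0$, and set
$$\tau=2(1+\gamma)\sqrt{\varepsilon/(\beta\mu)},\qquad\phi(t)=\mu\min\{t,\tau-t\}.$$
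At the current state $x$, choose a unit vector $e$ with $\|J_u(x,u_0)e\|\ge\beta$. Let $x_\pm$ be the solutions on $[0,\tau]$ from $x$ with inputs $u_0\pm\phi e$.

Gronwall's inequality gives $\|x_+-x_-\|=O(\tau^2)$. The matrix $J_u$ is constant in case (i) and uniformly continuous on $X\times B(u_0,r)$ in case (ii). Hence, uniformly in the current state,
$$\dot x_+-\dot x_-=2\phi(t)\big(J_u(x,u_0)e+o(1)\big)+O(\tau^2).$$
For small $\varepsilon$, it follows that $\|x_+(\tau)-x_-(\tau)\|\ge(\beta-o(1))\mu\tau^2/2>2\varepsilon$.

Repeat this binary choice $k$ times, starting at $x_0$. All resulting inputs are $\mu$-Lipschitz, and the $2^k$ trajectories are pairwise more than $2\varepsilon$ apart. Thus $h^s(\varepsilon)\ge1/\tau$. Let $\gamma\to0$. ∎

## V. A Variational Principle for the Entropy

In this section, we assume $\eta>0$ and determine the coefficient of $1/\varepsilon$. We first count the paths obtained by rearranging a given distribution of velocities. We then optimize this count along trajectories. Put $R=L_u\eta/2$.

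### A. Local entropy of a velocity distribution

Let $\mathcal P_R$ be the set of finitely supported probability measures on $B(0,R)\subset\mathbb R^n$. Let $\operatorname{dist}(\pi,\pi')$ be the least value of $\mathbb E\|a-a'\|$ over couplings of $a\sim\pi$ and $a'\sim\pi'$. The set $\mathcal P_R$ is totally bounded in this metric.

For a finitely supported probability measure $\pi$, let $\mathcal Y(\pi,\ell)$ be the set of continuous piecewise linear paths on $[0,\ell]$ that start at zero and have each velocity $a$ for a total time $\ell\pi(\{a\})$. Let $\mathcal N(\pi,\ell,r)$ be the least number of balls of radius $r$ that cover it. Rescaling time and space gives
$$\mathcal N(\pi,\ell,r)=\mathcal N(\pi,\ell/r,1).\tag{4}$$

**Definition 3.** The *local entropy* of $\pi$ is $\sigma(\pi)=\lim_{\ell\to\infty}\ell^{-1}\log\mathcal N(\pi,\ell,1)$.

The next two lemmas are proved in the Appendix. The letter $C$ denotes constants that depend only on $n$ and $R$.

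**Lemma 3.** *Let $\theta>0$ and $0<\gamma<1$. The $2R$-Lipschitz paths on $[0,\ell]$ that start at zero and have total variation at most $\gamma\ell$ are covered by at most $2^{C\sqrt\gamma\,\ell/\theta}$ balls of radius $\theta$.*

**Lemma 4.** *The limit in Definition 3 exists. On $\mathcal P_R$, the function $\sigma$ is concave, takes values in $[0,nR]$, and satisfies*
$$|\sigma(\pi)-\sigma(\pi')|\le C\operatorname{dist}(\pi,\pi')^{1/4}.$$
*For every $\delta>0$, there are $\theta\in(0,1/4]$ and $\ell_0$ such that the following hold for all $\ell\ge\ell_0$.*

*(i) For every $a\ge0$, the union of the sets $\mathcal Y(\pi,\ell)$ with $\pi\in\mathcal P_R$ and $\sigma(\pi)\le a$ is covered by at most $2^{\ell(a+\delta)}$ balls of radius $1-\theta$.*

*(ii) For every $\pi\in\mathcal P_R$, some finitely supported probability measure on $\mathcal Y(\pi,\ell)$ gives mass at most $2^{-\ell(\sigma(\pi)-\delta)}$ to every ball of radius $1+\theta$.*

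The local entropy can be computed when each state coordinate is driven by at most one input. This includes the case $m=1$.

**Lemma 5.** *Let $g_1,\dots,g_m\in\mathbb R^n$ have disjoint supports. Let $w$ be a random point of $W$ with finitely many values and $\mathbb Ew_j=\eta(p_j-\frac12)$. The law $\pi$ of $\sum_jg_jw_j$ satisfies*
$$\sigma(\pi)\le\frac\eta2\sum_j\|g_j\|H(p_j).$$
*Equality holds if the $w_j$ are independent and take values in $\{-\eta/2,\eta/2\}$.*

*Proof.* Discard the zero vectors and put $c_j=\eta\|g_j\|/2$. Every path in $\mathcal Y(\pi,\ell)$ has the form $\sum_jy_jg_j/\|g_j\|$, where $y_j$ is scalar and $c_j$-Lipschitz, with $y_j(\ell)=(2p_j-1)c_j\ell$. The distance between two such paths is the largest distance between their components.

The construction in Lemma 2 places $y_j$ within distance $1$ of a zigzag that starts at zero and has slopes $\pm c_j$ on steps of duration $1/c_j$. The value of $y_j(\ell)$ forces $p_jc_j\ell+O(1)$ of its $\lceil c_j\ell\rceil$ steps to rise. There are at most $2^{c_j\ell H(p_j)+o(\ell)}$ such zigzags. This proves the inequality.

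For equality, choose rational numbers $\Delta_j>1/c_j$, and let $\ell$ run through their common multiples. Let $y_j$ be a random zigzag with slopes $\pm c_j$ on steps of duration $\Delta_j$, each rising with probability $p_j$. All choices are independent. Distinct outcomes are more than $2$ apart, as is seen at the end of the first step on which a component differs.

The velocity at each time has law $\pi$, and velocities at times more than $\max_j\Delta_j$ apart are independent. Fix $\delta>0$. By the weak law of large numbers and the continuity of $\sigma$, the following two properties hold with probability tending to one:

- the velocity distribution $\pi'$ of the outcome satisfies $\sigma(\pi')\le\sigma(\pi)+\delta$;
- the outcome has probability at most $2^{-\ell(A-\delta)}$, where $A=\sum_jH(p_j)/\Delta_j$.

For large $\ell$, there are at least $\frac122^{\ell(A-\delta)}$ such outcomes. Lemma 4(i), whose proof is valid for any $R>0$, gives $A-\delta\le\sigma(\pi)+2\delta$. Let $\delta\to0$ and $\Delta_j\to1/c_j$. ∎

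### B. The optimal control problem

Define $d_{x,v}(w)=f(x,v+w)-f(x,v)$ for $w\in W$, so that $\|d_{x,v}(w)\|\le R$. For a map $d:W\to B(0,R)$ and a finitely supported probability measure $\rho$ on $W$, let $\sigma(d,\rho)$ be the local entropy of the law of $d(w)$ under $\rho$. By Lemma 4, it is concave in $\rho$, and
$$|\sigma(d,\rho)-\sigma(d',\rho)|\le C\|d-d'\|_W^{1/4},\tag{5}$$
where $\|\cdot\|_W$ is the uniform norm on $W$. Also,
$$\|d_{x,v}-d_{x',v'}\|_W\le2L_x\|x-x'\|+2L_u\|v-v'\|.\tag{6}$$

A *relaxed input* consists of a $\mu$-Lipschitz function $v$ and a step function $t\mapsto\rho_t$ whose values are finitely supported probability measures on $W$. Its *relaxed trajectory* solves
$$\dot x=\int_Wf(x,v+w)\,\rho_t(dw).$$
We call the trajectory *ordinary* if each $\rho_t$ is a point mass, located at $w(t)$.

**Definition 4.** For an initial pair $\omega=(x(0),v(0))$, let
$$V_T(\omega)=\sup_{v,\rho}\int_0^T\sigma(d_{x(t),v(t)},\rho_t)\,dt.$$
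We call the integral the *reward*. Let $\mathcal R_0=K\times(U\oplus W)$ and $V(T)=\sup_{\mathcal R_0}V_T$. Let $\mathcal R(\omega)$ be the set of pairs $(x,v)$ reachable from $\omega$ by relaxed inputs, and let $\mathcal R=\bigcup_{\omega\in\mathcal R_0}\mathcal R(\omega)$. Define
$$c_-=\sup_{\omega\in\mathcal R_0}\sup_{T>0}\frac1T\inf_{\mathcal R(\omega)}V_T,\qquad c=\limsup_{T\to\infty}\frac{V(T)}T,\qquad c_+=\inf_{T>0}\frac1T\sup_{\mathcal R}V_T.$$

Concatenating and splitting trajectories shows that $0\le c_-\le c\le c_+\le nR$.

The number $s^p(T,\varepsilon)$ is also the covering number of the ordinary trajectories from $\mathcal R_0$. Indeed, the function $w$ of Lemma 1 is an $L^1$ limit of $W$-valued step functions. Conversely, an ordinary input $v+w$ from $\mathcal R_0$ belongs to $\mathcal U^p$ once we change $w$ on an arbitrarily short initial interval to make $v(0)+w(0)\in U$. By Gronwall's inequality, the two sets of trajectories have the same uniform closure on $[0,T]$. They therefore have the same covering numbers.

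**Assumption 2** (Regularity). There is a constant $C_0$ such that $t\mapsto d_{x(t),v(t)}$ is $C_0$-Lipschitz in $\|\cdot\|_W$ along every relaxed trajectory from $\mathcal R_0$.

This holds with $C_0=0$ for additive inputs. By (6), it also holds whenever $f$ is bounded on $\mathcal R$. On a fixed finite horizon it always holds, because $(x,v)$ then stays in a bounded set.

### C. Comparing covering numbers with rewards

Let Assumption 2 hold, and fix $\delta,T_0>0$. Take $\theta$ and $\ell_0$ from Lemma 4, and enlarge $\ell_0$ so that
$$(2R\ell/\theta+4)^n(nR/\delta+2)\le2^{\delta\ell}\qquad(\ell\ge\ell_0).\tag{7}$$
For small $\varepsilon$, choose $\ell\in[\ell_0,2\ell_0]$ such that $\tau:=\ell\varepsilon\le1$ and $T_0/\tau$ is an integer. In this subsection, $T$ is a positive multiple of $T_0$.

Put $t_k=k\tau$, and call $[t_k,t_{k+1}]$ the $k$th *block*. For a relaxed trajectory, let $d_k=d_{x(t_k),v(t_k)}$, and let $\rho^k$ be the average of $\rho_t$ over the block. Let $\zeta_k$ solve $\dot\zeta=f(\zeta,v)$ with $\zeta(t_k)=x(t_k)$. Finally, define
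$$S_T=\tau\sum_{t_k<T}\sigma(d_k,\rho^k).$$

**Lemma 6.** *Let $C_1=L_xRe^{L_x}+C_0$. On the $k$th block, every relaxed trajectory from a pair in $\mathcal R$ satisfies*
$$\Big\|x(t)-\zeta_k(t)-\int_{t_k}^t\!\int_Wd_k(w)\,\rho_s(dw)\,ds\Big\|\le C_1\tau^2.\tag{8}$$
*Two such trajectories with the same initial pair, the same $v$, and the same averages $\rho^k$ stay within $A_T\tau$ of each other on $[0,T]$. The constant $A_T$ does not depend on $\tau$ or on the trajectories.*

*Call the system contracting if, for some positive definite $P$ and some $\lambda>0$,*
$$(x-x')^\top P\big(f(x,u)-f(x',u)\big)\le-\lambda(x-x')^\top P(x-x')\quad\text{for all }x,x',u.$$
*For a contracting system, $A_T$ can be chosen independently of $T$.*

*Proof.* Gronwall's inequality gives $\|x-\zeta_k\|\le Re^{L_x}\tau$ on the block. The expression in (8) vanishes at $t_k$ and has derivative
$$f(x,v)-f(\zeta_k,v)+\int_W(d_{x,v}-d_k)\,d\rho_t.$$
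This has norm at most $C_1\tau$, which proves (8).

Let $\rho$ and $\rho'$ be the two inputs. Let $x^{(j)}$ use $\rho$ before $t_j$ and $\rho'$ afterwards. Then $x^{(j)}$ and $x^{(j+1)}$ agree up to $t_j$. By (8), they differ by at most $2R\tau+2C_1\tau^2$ on block $j$, and by at most $2C_1\tau^2$ at its end. Afterwards they have the same input, so their distance is at most $2C_1\tau^2e^{L_xT}$. Summing over $j$ gives the claim with $A_T=2R+2C_1+2C_1Te^{L_xT}$.

The contraction inequality is preserved by averaging over $u$. In the contracting case, the distance after block $j$ is therefore at most $2\kappa C_1\tau^2e^{-\lambda(t-t_{j+1})}$, where $\kappa$ depends only on $P$ and $n$. The sum of these terms is at most $2\kappa C_1\tau^2/(1-e^{-\lambda\tau})=O(\tau)$, uniformly in $T$. ∎

In the next two lemmas, "small $\varepsilon$" means below a threshold that is independent of the initial pair and depends on $T$ only through $A_T$.

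**Lemma 7.** *(i) For $\varepsilon$ below a threshold independent of $T$,*
$$\varepsilon\log s^p(T,\varepsilon)\le\sup S_T+4\delta T,$$
*where the supremum is over ordinary trajectories from $\mathcal R_0$.*

*(ii) For small $\varepsilon$, every ordinary trajectory from $\omega\in\mathcal R$ satisfies $S_T\le V_T(\omega)+\delta T$.*

*Proof.* (i) Give each ordinary trajectory a label consisting of:

- a function $\hat v$ within $\sqrt\varepsilon$ of $v$, from the family given by Lemma 2;
- nearest points $\hat x_k\in\theta\varepsilon\mathbb Z^n$ to the states $x(t_k)$;
- the numbers $a_k$ obtained by rounding $\sigma(d_k,\rho^k)$ up to multiples of $\delta$.

Let $\hat\zeta_k$ solve $\dot\zeta=f(\zeta,\hat v)$ with $\zeta(t_k)=\hat x_k$. It is determined by the label, and on block $k$,
$$\|\zeta_k-\hat\zeta_k\|\le e^{L_x\tau}(\theta\varepsilon/2+L_u\tau\sqrt\varepsilon).$$
Define $y_k(s)=\int_0^sd_k(w(t_k+\varepsilon r))\,dr$. Its velocity distribution on $[0,\ell]$ is the law of $d_k$ under $\rho^k$. Since $\tau\le2\ell_0\varepsilon$, inequality (8) gives, for sufficiently small $\varepsilon$,
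$$\|x(t_k+\varepsilon s)-\hat\zeta_k(t_k+\varepsilon s)-\varepsilon y_k(s)\|\le\theta\varepsilon\qquad(0\le s\le\ell).\tag{9}$$

We first count the labels. Specifying $\hat v$ and $\hat x_0$ takes at most $m\mu T/\sqrt\varepsilon+O(\log(1/\varepsilon))$ bits. By (9), the point $\hat x_{k+1}$ lies within $(R\ell+3\theta/2)\varepsilon$ of $\hat\zeta_k(t_{k+1})$. By (7), specifying $(\hat x_{k+1},a_k)$ then takes at most $\delta\ell$ bits. As $T\ge T_0$, there are at most $2^{2\delta T/\varepsilon}$ labels for sufficiently small $\varepsilon$.

Now fix a label. By Lemma 4(i) and (9), its trajectories are covered on block $k$ by $2^{\ell(a_k+\delta)}$ balls of radius $\varepsilon$. We concatenate the centers over the blocks. Since $\tau\sum_k(a_k+\delta)\le\sup S_T+2\delta T$, part (i) follows.

(ii) Let $\bar x$ be the relaxed trajectory from $\omega$ that uses the same $v$ and the constant measure $\rho^k$ on block $k$. By Lemma 6, (6), and Assumption 2,
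$$\|d_k-d_{\bar x(t),v(t)}\|_W\le(2L_xA_T+C_0)\tau$$
on that block. By (5), the reward of $\bar x$ is at least $S_T-\delta T$ for small $\varepsilon$. ∎

**Lemma 8.** *For small $\varepsilon$ and every $\omega\in\mathcal R$, there is a random ordinary trajectory from $\omega$, with finitely many outcomes, that lies in any given ball of radius $\varepsilon$ on $[0,T]$ with probability at most*
$$2^{-(V_T(\omega)-3\delta T)/\varepsilon}.$$

*Proof.* Choose a relaxed input $(v,\bar\rho)$ with reward at least $V_T(\omega)-\delta T$. Denote the associated quantities by $\bar x$, $\bar d_k$, $\bar\rho^k$, and $\bar S_T$. Concavity, (5), and Assumption 2 give
$$\bar S_T\ge V_T(\omega)-\delta T-CT(C_0\tau)^{1/4}\ge V_T(\omega)-2\delta T.$$

Let $\pi_k$ be the law of $\bar d_k$ under $\bar\rho^k$. Draw independent paths $y_k\in\mathcal Y(\pi_k,\ell)$ from the measures of Lemma 4(ii). Divide each interval on which $\dot y_k=a$ among the atoms $w$ of $\bar\rho^k$ with $\bar d_k(w)=a$, in proportion to their masses. This defines a step function $w(t)$ with distribution $\bar\rho^k$ on block $k$ and with
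$$\bar d_k(w(t_k+\varepsilon s))=\dot y_k(s).$$

Let $x$ be the ordinary trajectory from $\omega$ with input $v+w$. For every outcome, Lemma 6 gives $\|x-\bar x\|\le A_T\tau$. Thus (6) and (8) give, for small $\varepsilon$,
$$\|x(t_k+\varepsilon s)-\zeta_k(t_k+\varepsilon s)-\varepsilon y_k(s)\|\le(C_1+2L_xA_T)\tau^2\le\theta\varepsilon.$$

The function $\zeta_k$ is determined by $y_0,\dots,y_{k-1}$. Given these paths, $x$ can stay within $\varepsilon$ of a fixed function on block $k$ only if $y_k$ lies in a particular ball of radius $1+\theta$. This has conditional probability at most $2^{-\ell(\sigma(\pi_k)-\delta)}$. The product of these bounds is $2^{-(\bar S_T-\delta T)/\varepsilon}$. ∎

### D. The leading coefficient

**Theorem 3.** *Consider system (1) with inputs in $\mathcal U^p$ and $\eta>0$.*

*(a) For every $T>0$,*
$$\lim_{\varepsilon\to0}\varepsilon\log s^p(T,\varepsilon)=V(T).$$

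*(b) Under Assumption 2,*
$$c_-\le\liminf_{\varepsilon\to0}\varepsilon h^p(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon h^p(\varepsilon)\le c_+.$$

*(c) Under Assumption 2,*
$$\lim_{\varepsilon\to0}\varepsilon h^p(\varepsilon)=c$$
*in each of the following cases:*

1. *The system is contracting.*
2. *The input is additive.*
3. *The system is controllable in bounded time: there is a $T_1$ such that, for every $\omega\in\mathcal R_0$, any pair in $\mathcal R(\omega)$ can be steered to any other by a relaxed input in time at most $T_1$.*

*Proof.* (a) Take $T_0=T$. For initial pairs in $\mathcal R_0$, Lemmas 6–8 use Assumption 2 only on $[0,T]$, where it is automatic. The balls of any cover have total probability at least one in Lemma 8. Hence, for small $\varepsilon$,
$$V(T)-3\delta T\le\varepsilon\log s^p(T,\varepsilon)\le V(T)+5\delta T.\tag{10}$$
Let $\delta\to0$.

(b) Fix $T_0$, take $\varepsilon$ small for the horizon $T_0$, and let $T=jT_0$. The sum $S_T$ splits into $j$ windows of length $T_0$, each of which starts in $\mathcal R$. Apply Lemma 7(i) to the whole interval and Lemma 7(ii) to each window. This gives
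$$\varepsilon h^p(\varepsilon)\le T_0^{-1}\sup_{\mathcal R}V_{T_0}+5\delta.$$

For the lower bound, fix $\omega\in\mathcal R_0$. Apply Lemma 8 on each window, starting from the pair reached at the end of the previous one. All these pairs lie in $\mathcal R(\omega)$, and the concatenation is an ordinary trajectory. Multiplying the conditional probability bounds gives
$$\varepsilon h^p(\varepsilon)\ge T_0^{-1}\inf_{\mathcal R(\omega)}V_{T_0}-3\delta.$$
Let $\varepsilon\to0$ and then $\delta\to0$, and optimize over $T_0$ and $\omega$.

(c) In case 1, $A_T$ does not depend on $T$. So (10) holds for all multiples $T$ of $T_0$ with a single threshold on $\varepsilon$. Dividing by $T$ gives $c-3\delta\le\varepsilon h^p(\varepsilon)\le c+5\delta$.

In case 2, $d_{x,v}$ is the fixed map $w\mapsto Gw$. Hence $V_T(\omega)/T$ depends on neither $T$ nor $\omega$, and $c_-=c_+$.

In case 3, rewards are nonnegative, so $\inf_{\mathcal R(\omega)}V_{T+T_1}\ge\sup_{\mathcal R(\omega)}V_T$. Taking the supremum over $\omega\in\mathcal R_0$ gives $(T+T_1)c_-\ge Tc_+$. Letting $T\to\infty$ gives $c_-=c_+$. ∎

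**Corollary 1.** *Suppose that $d_{x,v}(w)=\sum_jg_j(x)w_j$ on $\mathcal R$, where the vectors $g_j(x)$ have disjoint supports. Then, for $\omega\in\mathcal R$,*
$$V_T(\omega)=\sup\frac\eta2\int_0^T\sum_j\|g_j(x)\|H(p_j)\,dt,\qquad\dot x=f(x,v)+\eta\sum_j\Big(p_j-\frac12\Big)g_j(x).$$
*The supremum is over $\mu$-Lipschitz functions $v$ and step functions $p$ with values in $[0,1]^m$, with $(x(0),v(0))=\omega$. In particular, if the input is additive and the columns $g_j$ of $G$ have disjoint supports, then*
$$\lim_{\varepsilon\to0}\varepsilon h^p(\varepsilon)=\frac\eta2\sum_j\|g_j\|.$$

*Proof.* Replace each $\rho_t$ by the product measure on the vertices of $W$ with the same mean. The trajectory does not change. By Lemma 5, the reward does not decrease and takes the stated form. In the additive case, $p_j=1/2$ is optimal and Theorem 3(c) applies. ∎

For $m=n$ and $G=L_uI$, this limit is $nL_u\eta/2$. So the leading coefficient in Theorem 1 cannot be lowered in general.

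**Example 1** (Dubins vehicle). Consider $\dot x_1=10\cos x_3$, $\dot x_2=10\sin x_3$, $\dot x_3=u$, with $\mu=\eta=\pi/4$. For $\varepsilon=0.1$, the parameters chosen in [1] make (2) equal to $(3+\log3)/0.0019\approx2413$ bits per second. (The value 727 reported there matches base-ten logarithms.) Theorem 1, with $L_x=10$ and $L_u=1$, gives $h^p(0.1)\le67$. Corollary 1 gives $\varepsilon h^p(\varepsilon)\to\pi/8$.

**Example 2** (Tank with an uncertain outflow). Consider $\dot x=1-x-ux$, with $K=[0,1]$, $U=\{1\}$, $\mu=0$, and $\eta=1$. Only the values $x\in[0,1]$ and $u\in[0,2]$ occur. Saturating both factors of $ux$ outside these intervals gives a globally Lipschitz contracting system that satisfies Assumption 2.

In Corollary 1, the dynamics are $\dot x=1-(1+a)x$, where $a=v-\frac12+p\ge p$. Let $\varphi=(1+\sqrt5)/2$. Since $\varphi^{-2}+\varphi^{-1}=1$, Gibbs' inequality gives $H(p)\le(1+p)\log\varphi$. Therefore
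$$\tfrac12xH(p)\le\tfrac12(1-\dot x)\log\varphi,$$
with equality for $v=1/2$ and $p=\varphi^{-2}$. As $x$ is bounded, integration and Theorem 3(c) give
$$\lim_{\varepsilon\to0}\varepsilon h^p(\varepsilon)=\frac12\log\frac{1+\sqrt5}2.$$

**Example 3** (Assumption 2 alone does not give the limit $c$). Let $\phi(s)=\max\{0,1-|s|\}$, and consider
$$\dot x_1=\phi(x_2)u,\qquad\dot x_2=\phi(x_2)\min\{|x_1|,1\},$$
with $K=\{0\}$, $U=\{0\}$, $\mu=0$, and $\eta=2$. Here $|u|\le2$, and saturating $u$ outside this range makes $f$ bounded and Lipschitz. The choice $v=0$, $p=1/2$ keeps the relaxed trajectory at zero and earns the largest possible reward, so $c=1$.

Along an actual trajectory, $x_2$ is nondecreasing and at most $1$. With $\Phi(s)=\int_0^s\min\{|r|,1\}\,dr$, we have $|\frac d{dt}\Phi(x_1)|\le2\dot x_2$. So $(\Phi(x_1),x_2)$ is $2$-Lipschitz and has total variation at most $2$. Lemma 3, with $\gamma=2/T$, covers these curves by $2^{O(\sqrt T)}$ balls of any fixed radius. Since $\Phi^{-1}$ is uniformly continuous, $h^p(\varepsilon)=0$ for every $\varepsilon>0$.

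## VI. Relation between Entropy and the Bit Rate of Estimation Algorithms

In this section, we compare entropy with the rate of estimation algorithms that have a fixed sampling period and a fixed alphabet.

**Definition 5.** At each time $kT_p$, a sensor sends a symbol that depends on the state and input up to that time. The first symbol comes from an arbitrary finite alphabet, and all later ones come from a finite alphabet $\Gamma$. From the symbols received so far, the estimator must approximate the state within $\varepsilon$ on $[kT_p,(k+1)T_p)$. We denote the infimum of $\log|\Gamma|/T_p$ over such algorithms by $b_r^p(\varepsilon)$ or $b_r^s(\varepsilon)$, according to the input class.

Algorithm 1 of [1] likewise samples the input and uses a separate initial grid. Counting symbol sequences, as in [1, Proposition 1], gives $h^s\le b_r^s$. Also, $b_r^s\le b_r^p$.

**Theorem 4.** *(a) If $\mu+\eta>0$, then*
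$$b_r^p(\varepsilon)\le(2n+m)\Big(\frac{8L_u\eta}\varepsilon+\sqrt{\frac{6L_u\mu}\varepsilon}+\frac{L_x}{\ln2}\Big).$$

*(b) Let $x_0\in K$, $u_0\in U$, and $u_\pm\in B(u_0,\eta)$. If $D:=\|f(x_0,u_+)-f(x_0,u_-)\|>0$, then $\liminf_{\varepsilon\to0}\varepsilon b_r^s(\varepsilon)\ge D/2$.*

*Proof.* (a) Let $1/T_p$ be the expression in parentheses. Then
$$e^{L_xT_p}\le2,\qquad L_u\big(2\eta T_p+\tfrac32\mu T_p^2\big)\le\varepsilon/4.$$
Suppose that, at a sampling time, the estimator knows the state within $\varepsilon$ and the input within $2(\eta+\mu T_p)$. The first symbol can supply this information initially.

The sensor divides these two cubes into $4^n$ and $2^m$ equal cubes, and names the ones that contain the samples. The estimator solves (1) from the center of the first, with the constant input given by the center of the second.

After time $t$, the input error is at most $2\eta+\mu T_p+\mu t$. By Gronwall's inequality, the state error during the period is at most $2(\varepsilon/4+\varepsilon/4)=\varepsilon$. Both assumed bounds therefore hold at the next sampling time.

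(b) Consider the two inputs that equal $u_0$ on $[0,\gamma)$ and $u_\pm$ afterwards. Both belong to $\mathcal U^s$ and produce the same first symbol. They thus give the same estimate on $[0,T_p)$, and at all times if $|\Gamma|=1$.

Let $\gamma\to0$. The trajectories from $x_0$ with the constant inputs $u_\pm$ must stay within $2\varepsilon$ of each other at those times. Their distance at time $t$ is $Dt+o(t)$. For small $\varepsilon$, this forces $|\Gamma|\ge2$ and $T_p\le(2+o(1))\varepsilon/D$. ∎

**Corollary 2.** *Let Assumption 1 hold and let $\mu>0$. As $\varepsilon\to0$,*
$$h^s(\varepsilon)=\Theta(\varepsilon^{-1/2}),\qquad b_r^s(\varepsilon)=\begin{cases}\Theta(\varepsilon^{-1/2})&\text{if }\eta=0,\\ \Theta(\varepsilon^{-1})&\text{if }\eta>0.\end{cases}$$

*Proof.* Combine Theorem 2, Proposition 1, Theorem 4, and $h^s\le b_r^s$. For $\eta>0$, Theorem 4(b) applies because $J_u(x_0,u_0)\ne0$. ∎

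The gap arises because large jumps of an input in $\mathcal U^s$ are too rare to affect the order of the entropy, while a fixed-rate estimator must be ready for one in every period.

## VII. Switched Systems

In this section, we apply Lemma 2 to the inclusion $\dot x\in\operatorname{co}\{f_1(x),\dots,f_N(x)\}$, whose solutions include those of the switched system with these modes. For modes that differ on the reachable set, the bound in [1, Theorem 6] grows at least like $(N-1)\varepsilon^{-2}$.

**Corollary 3.** *Suppose that every $f_p$ is $L$-Lipschitz, and that $\|f_p(x)-f_q(x)\|\le D$ for all $p,q$ and all states reachable from $K$ by the inclusion. Then its $\varepsilon$-estimation entropy is at most*
$$\frac{nD}{2\varepsilon}+\frac32nL.$$

*Proof.* Let $F_i=\frac12(\max_pf_{p,i}+\min_pf_{p,i})$. Then $F$ is $L$-Lipschitz, and every solution satisfies $\|\dot x-F(x)\|\le D/2$. Apply Lemma 2. ∎

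## VIII. Conclusion

For globally Lipschitz systems, we lowered the entropy bound of [1] to order $\varepsilon^{-1}$ for bounded pointwise variation and to order $\varepsilon^{-1/2}$ for bounded total variation. Neither order can be improved in general. For the pointwise class with $\eta>0$, we expressed the leading coefficient as an optimal control value, on all finite horizons and in the three infinite-horizon cases of Theorem 3(c). We did not determine the exact coefficients of $h^s$ or of the bit rates, and we computed $\sigma$ in closed form only in the equality case of Lemma 5.

## Appendix: Proofs of Lemmas

*Proof of Lemma 3.* Consider one coordinate $e$ of a path. Sample it at the positive multiples of $\theta/(4R)$, of which $M\le4R\ell/\theta$ lie in $[0,\ell]$. Start with the estimate $z=0$. Whenever $|e-z|\ge\theta/2$ at a sampling time, move $z$ by $\theta/2$ toward $e$.

By induction, $|e-z|<\theta/2$ after each sampling time, and $|e-z|<\theta$ at all times. By continuity, $e$ visits the successive values of $z$ in order. So there are at most $k=2\gamma\ell/\theta$ moves.

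The estimate is thus described by a word in $\{-1,0,1\}^M$ with at most $k$ nonzero letters. Give a word with $j$ nonzero letters the weight $\gamma^j$. The total weight of all words is $(1+2\gamma)^M$, so there are at most $\gamma^{-k}(1+2\gamma)^M$ estimates. The logarithm of this number is at most
$$\frac\ell\theta\Big(2\gamma\log\frac1\gamma+\frac{8R\gamma}{\ln2}\Big)\le\frac{C\sqrt\gamma\,\ell}\theta.$$
Take the product over the coordinates. ∎

For Lemma 4, we use the following form of Lovász's theorem [12], obtained by linear programming duality. *If a family of subsets covers a finite set $Y$, and no fewer than $q$ of its members do so, then some probability measure on $Y$ gives every member mass at most $(1+\ln|Y|)/q$.*

*Proof of Lemma 4.* Lemma 2 gives $\log\mathcal N(\pi,\ell,r)\le n(1+R\ell/r)$. So the limit, once it exists, lies in $[0,nR]$. Let $0<\theta\le1/4$.

*Step 1: measures from covering numbers.* Pick one path of $\mathcal Y(\pi,\ell)$ from each ball of a minimal cover of radius $\theta/2$. This gives a $\theta$-net $Y\subset\mathcal Y(\pi,\ell)$ with
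$$1+\ln|Y|\le E_\ell:=1+n(1+2R\ell/\theta).$$
Covering $Y$ takes at least $\mathcal N(\pi,\ell,r+\theta)$ balls of radius $r$. Hence some probability measure on $Y$ gives each such ball mass at most
$$E_\ell/\mathcal N(\pi,\ell,r+\theta).\tag{11}$$

*Step 2: existence of the limit.* Take $r=1$. Concatenate $k=\lfloor\ell'/\ell\rfloor$ independent samples from this measure, followed by a fixed path in $\mathcal Y(\pi,\ell'-k\ell)$. The result lies in $\mathcal Y(\pi,\ell')$. It belongs to any given unit ball with probability at most the $k$th power of (11). Therefore
$$\liminf_{\ell'\to\infty}\frac{\log\mathcal N(\pi,\ell',1)}{\ell'}\ge\frac{\log\mathcal N(\pi,\ell,1+\theta)-\log E_\ell}\ell.$$
Take the upper limit as $\ell\to\infty$ and use (4). The lower limit in Definition 3 is then at least $(1+\theta)^{-1}$ times the upper limit. Let $\theta\to0$.

*Step 3: continuity.* Suppose that $\operatorname{dist}(\pi,\pi')\le\theta^4$ and $y'\in\mathcal Y(\pi',\ell)$. Subdivide each linear piece of $y'$ and replace its velocity according to an optimal coupling. This gives $y\in\mathcal Y(\pi,\ell)$ such that $y'-y$ is $2R$-Lipschitz and has variation at most $\theta^4\ell$. By Lemma 3, the union of all the sets $\mathcal Y(\pi',\ell)$ with $\operatorname{dist}(\pi,\pi')\le\theta^4$ is covered by
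$$\mathcal N(\pi,\ell,r)\,2^{C\theta\ell}\quad\text{balls of radius }r+\theta.\tag{12}$$
Taking $r=1-\theta$ gives $\sigma(\pi')\le\sigma(\pi)/(1-\theta)+C\theta$. The Hölder estimate follows by symmetry and the bound $\sigma\le nR$.

*Step 4: uniform estimates.* Let $\Pi$ be a finite $\theta^4$-net of $\mathcal P_R$. Choose $\ell_0$ so that, for $\ell\ge\ell_0$, both $\log|\Pi|$ and $\log E_\ell$ are at most $\theta\ell$, and
$$\big|\ell^{-1}\log\mathcal N(\hat\pi,\ell,r)-\sigma(\hat\pi)/r\big|\le\theta\qquad\big(\hat\pi\in\Pi,\ r\in\{1-2\theta,1+3\theta\}\big).$$
Below, the implied constants depend only on $n$ and $R$.

For (i), every $\pi$ with $\sigma(\pi)\le a$ is within $\theta^4$ of some $\hat\pi\in\Pi$ with $\sigma(\hat\pi)\le a+O(\theta)$. Apply (12) at these net points with $r=1-2\theta$. We obtain a cover by $2^{\ell(a+O(\theta))}$ balls of radius $1-\theta$.

For (ii), choose $\hat\pi\in\Pi$ within $\theta^4$ of $\pi$. By (12),
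$$\mathcal N(\pi,\ell,1+2\theta)\ge2^{-C\theta\ell}\mathcal N(\hat\pi,\ell,1+3\theta)\ge2^{\ell(\sigma(\pi)-O(\theta))}.$$
Now use (11) with $r=1+\theta$. Choosing $\theta$ small in terms of $\delta$ proves both (i) and (ii).

*Step 5: concavity.* Let $\pi=\alpha\pi_1+(1-\alpha)\pi_2$ with $0<\alpha<1$. For large $\ell$, concatenate independent samples from the measures in (ii) on $\mathcal Y(\pi_1,\alpha\ell)$ and $\mathcal Y(\pi_2,(1-\alpha)\ell)$. The result lies in $\mathcal Y(\pi,\ell)$. Multiplying the two probability bounds gives
$$\sigma(\pi)\ge\alpha\sigma(\pi_1)+(1-\alpha)\sigma(\pi_2)-\delta.$$
Let $\delta\to0$. ∎
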